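# An Empirical Bayes Classifier Attaining the Exact Minimax Signal Strength in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $1+o(1)$, the signal strength needed to reach a prescribed misclassification error in high dimensional Gaussian classification. The answer covers every sparsity level and every target error bounded away from $1/2$, including exponentially small ones. Variances and correlations are unknown, subject only to an integer bound on the largest eigenvalue of the correlation matrix. The lower bound applies to all classifiers. It is attained adaptively by an Independence Rule whose weights come from one isotonic regression. For sparse mean differences the critical signal strength is given explicitly.

## 1. Introduction

Gene expression profiles, text collections and financial panels often supply far more features than labelled cases. The accuracy of a classifier is then governed by how well the difference between the classes can be estimated.

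We observe independent $X_{ki}\sim N_p(\mu_k,\Sigma)$ for $k=1,2$ and $i\le n$, with $\Sigma$ positive definite. A new observation $X$ comes from either class with probability $1/2$. Put
$$d=\mu_1-\mu_2,\qquad D=\mathrm{diag}(\Sigma),\qquad R=D^{-1/2}\Sigma D^{-1/2},\qquad \eta=\sqrt{n/2}\,D^{-1/2}d .$$
The Bayes rule uses the direction $\Sigma^{-1}d$. Bickel and Levina (2004) showed that its sample version fails when $p\gg n$ and that ignoring the correlations can do better. Fan and Fan (2008) showed that the mean difference needs regularization too. This leads to Independence Rules, which choose class 1 when
$$(X-\hat\mu)^t\hat D^{-1/2}\hat\eta>0. \tag{1}$$
Here $\hat\mu$ is the grand mean, and $\hat D$ and $\hat\eta$ estimate $D$ and $\eta$.

Empirical Bayes classifiers were proposed by Greenshtein and Park (2009), Dicker and Zhao (2016), and Ouyang and Liang (2017). Theorem 1 of the last paper is our starting point. Let $d$ be $s$-sparse, $d^tD^{-1}d=C_p$, $\lambda_{\max}(R)\le\lambda$ and $\log p=o(n)$. For thresholded estimators whose estimation error is negligible, that theorem bounds the error of (1) by $\Phi\big(-(1+o_p(1))\sqrt{C_p/(4\lambda)}\big)$. At the minimax estimation rate this requires $C_p\gg s\log(p/s)/n$. It gives no sharp bound for weaker signals and no converse.

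Other optimality results cover parts of this problem. Cai and Zhang (2019) found the minimax rate of the excess error when $\Sigma^{-1}d$ is sparse and $s\log p=o(n)$. Donoho and Jin (2009), Jin (2009), and Ingster, Pouet and Tsybakov (2009) located the boundary between error tending to $0$ and to $1/2$. They assume independent features, nonzero effects of equal size, and $s$ a power of $p$. Fan, Jin and Yao (2013) extended that boundary to sparse precision matrices. Ndaoud (2022) and Minsker, Ndaoud and Shen (2021) treat the case without sparsity. For estimation, oracle guarantees were proved by Jiang and Zhang (2009) and, under correlated noise, by Han and Zhang (2026).

In this paper we keep the condition $\log p=o(n)$ and make the link between estimation and classification exact. Theorem 1 is an oracle inequality that needs no sparsity and allows the estimation error to consume almost all of the signal. Theorem 2 shows that its worst case cannot be improved by any classifier. Theorem 3 evaluates that worst case whenever $s=o(p)$. To our knowledge, no earlier result gives the sharp constant across these regimes.

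Section 2 states the results, Section 3 describes the classifier, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2. Exact Relationship between the Estimation Error and the Classification Error

Let $\theta=(\mu_1,\mu_2,\Sigma)$. We write $W(\hat\delta,\theta)$ for the average of the two class-wise errors of a classifier $\hat\delta$, given the training data. All quantities may depend on $n$ unless they are called fixed.

The benchmark comes from a scalar problem. Let $\xi\sim G$ have a finite second moment, and let $Y=\xi+Z$ with $Z\sim N(0,1)$ independent of $\xi$. Let $f_G(y)=E(\xi\mid Y=y)$, with Bayes risk $r(G)=E(\xi-f_G(Y))^2$. Define
$$Q(G)=Ef_G(Y)^2=E\xi^2-r(G)=\max_g E\{2\xi g(Y)-g(Y)^2\}. \tag{2}$$
For $0<c\le1$ let $cG$ be the law of $c\xi$. The observation $c\xi+Z$ can be generated from $Y$ by rescaling and adding noise, so
$$Q(cG)\le c^2Q(G). \tag{3}$$
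With $G_\eta$ the empirical distribution of the coordinates of $\eta$, put
$$V(\eta)=pQ(G_\eta)=\|\eta\|^2-\min_g\sum_{j=1}^pE\{g(\eta_j+Z)-\eta_j\}^2 .$$
Thus $V(\eta)$ is the signal energy minus the error of the best coordinatewise estimator.

The rule $\hat\delta_{\rm ISO}$ of Section 3 has the form (1). Its only input besides the data is a hold-out size $n_2$.

**Condition 1.** $n\to\infty$, $p\to\infty$ and $\log p=o(n)$.

**Theorem 1.** *Assume Condition 1 and $1\le n_2=o(n)$, and fix $\epsilon\in(0,1)$. Let $\theta$, $\lambda\ge\lambda_{\max}(R)$ and $z>0$ be any sequences with*
$$z^2\le\frac{V(\sqrt{1-\epsilon}\,\eta)}{2n\lambda},\qquad \log p=o(n_2z^2).$$
*Then $P_\theta\{W(\hat\delta_{\rm ISO},\theta)\le\Phi(-z)\}\to1$.*

**Remark 1.** Let $d$ be $s$-sparse with $d^tD^{-1}d=C_p$. Soft thresholding has total error at most $2s\log(ep/s)$, so the first requirement holds for
$$z^2=\frac1{4\lambda}\Big\{(1-\epsilon)C_p-\frac{4s\log(ep/s)}n\Big\}.$$
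If $\lambda$ is fixed and $C_p\gg s\log(ep/s)/n$, some $n_2=o(n)$ meets the second requirement. This recovers the bound of Ouyang and Liang. Theorem 1 also applies when $V(\eta)/\|\eta\|^2$ tends to zero, even polynomially fast.

For the converse we use the parameter space of Fan and Fan (2008) with a sparsity constraint:
$$\Theta=\{\theta:\ \|d\|_0\le s,\ d^tD^{-1}d\ge C_p,\ \lambda_{\max}(R)\le\lambda\}.$$

**Definition 1.** A classifier $\hat\delta$ *attains level $z$* if $\inf_{\theta\in\Theta}P_\theta\{W(\hat\delta,\theta)\le\Phi(-z)\}\to1$.

**Definition 2.** Level $z$ is *unattainable* if this infimum tends to $0$ for every sequence of classifiers, including nonlinear ones and those that know $(s,C_p,\lambda)$.

**Condition 2.** $1\le\lambda\le s\le p$, $\liminf z>0$ and $n_2=\lceil\sqrt{n\log p}\,\rceil$.

Put $\pi=s/p$. Let $\mathcal G(\beta)$ be the set of $G$ with $G(\{0\})\ge1-\pi$ and $E\xi^2=\beta$. Define $\Psi_*\ge0$ by
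$$\Psi_*^2(C)=\frac p{2n\lambda}\inf_{G\in\mathcal G(nC/2p)}Q(G)=\frac1{4\lambda}\Big\{C-\frac{2p}n\sup_{G\in\mathcal G(nC/2p)}r(G)\Big\}.$$
By (3), $\Psi_*$ is nondecreasing.

**Theorem 2.** *Assume Conditions 1–2 and fix $\epsilon\in(0,1)$.*

*(a) If $\Psi_*((1-\epsilon)C_p)\ge z$, then $\hat\delta_{\rm ISO}$ attains level $z$.*

*(b) If $\Psi_*((1+\epsilon)C_p)\le z$ and $\lambda$ is an integer, then level $z$ is unattainable.*

Both $\lambda$ and $z$ may diverge. For $s=p$ the least favourable $G$ is Gaussian and $\Psi_*^2(C)=C^2/\{4\lambda(C+2p/n)\}$, the expression familiar from Fan and Fan (2008).

In the sparse case put $\ell=\log(p/s)$, $\alpha=2n\lambda z^2/s$ and $u=\log(1/\alpha)$. Define
$$C_*=\frac{2sb}n,\qquad b=\begin{cases}\text{the positive root of } b\sinh b=\alpha/\pi, & \alpha\le\pi^{1/3} &\text{(I)},\\ 2\big(\sqrt{\ell+u}-\sqrt u\big)^2, & \pi^{1/3}<\alpha\le1 &\text{(II)},\\ \alpha+2\ell, & \alpha>1 &\text{(III)}.\end{cases}$$

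**Theorem 3.** *Assume Conditions 1–2 and $s=o(p)$, and fix $\epsilon\in(0,1)$.*

*(a) If $C_p\ge(1+\epsilon)C_*$, then $\hat\delta_{\rm ISO}$ attains level $z$.*

*(b) If $C_p\le(1-\epsilon)C_*$, and either $\lambda$ is an integer or $\alpha/\pi\to\infty$, then level $z$ is unattainable.*

**Remark 2.** In regime (III), $C_*=4\lambda z^2+4s\log(p/s)/n$. Suppose that $\lambda$ is fixed, $\lambda\le s=o(p)$, $C_p\to c\in(0,\infty)$ and $s\log(p/s)/n\to\tau<\infty$. Under Condition 1, applying Theorem 3 to each fixed $z$ gives
$$\inf_{\hat\delta}\sup_{\theta\in\Theta}E\,W(\hat\delta,\theta)\longrightarrow\Phi\Big(-\frac{\sqrt{(c-4\tau)_+}}{2\sqrt\lambda}\Big).$$
Hence the benchmark $\Phi(-\sqrt{c/(4\lambda)})$ of Ouyang and Liang can be reached on $\Theta$ if and only if $\tau=0$.

**Remark 3.** When $\lambda=1$, $z$ is fixed, $n$ and $s$ are powers of $p$, and $b\asymp\log p$, regimes (I) and (II) reduce to the boundary of Donoho and Jin (2009) and Ingster, Pouet and Tsybakov (2009). Theorem 3 allows unequal effects, unknown correlations and arbitrary growth of $z$. It also gives the constant when $b$ is bounded and when $s<2n\lambda z^2$.

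## 3. Isotonic Regression Based Linear Classifier

### 3.1 Estimating the Normalized Mean Difference

The posterior mean $f_G$ is nondecreasing for every $G$. It can therefore be learned by a monotone regression of one part of the data on the other. Regression across replicates is the Aurora method of Ignatiadis, Saha, Sun and Muralidharan (2023), and Ignatiadis and Sun (2024) used it with isotonic regression in simulations. The estimator below is of that type. What is new here is its analysis for classification.

### 3.2 Constructing the Linear Classifier

**Algorithm 1.**

1. Split each class into parts of sizes $n_1=n-n_2$ and $n_2$. Let $\hat d^{(1)}$ and $\hat d^{(2)}$ be the sample mean differences of the two parts. Let $\hat D$ be the diagonal matrix of pooled variances from the first part.
2. Compute $T=\hat D^{-1/2}\hat d^{(1)}$ and $y=\sqrt{n/2}\,\hat D^{-1/2}\hat d^{(2)}$.
3. Let $\hat\eta=\Pi_Ky$ be the Euclidean projection of $y$ on the cone $K=\{v: v_j\le v_l\text{ whenever }T_j\le T_l\}$.
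4. Return rule (1), with $\hat\mu$ the mean of all $2n$ observations. This is $\hat\delta_{\rm ISO}$.

Step 3 takes one sort and one run of the pool adjacent violators algorithm. Since $y$ is very noisy, $\hat\eta$ need not be close to $\eta$. A classifier, however, depends only on the direction of $\hat\eta$. The cost of learning the best direction in $K$ is controlled by the statistical dimension of $K$, which is about $\log p$. This is why Condition 1 suffices.

## 4. Discussion

The usable signal in this problem is the total signal minus the least favourable estimation error, and one adaptive Independence Rule extracts all of it.

The results have some limits. For non-integer $\lambda$, Theorem 2(b) applies with $\lfloor\lambda\rfloor$ in place of $\lambda$, which may leave a gap in cases not covered by Theorem 3(b). The lower bounds use the constraint $d^tD^{-1}d\ge C_p$, whereas Ouyang and Liang impose equality; the upper bounds cover both. When $z\to\infty$ we determine the required signal strength to a factor $1+o(1)$, which does not determine the error itself to that factor. Finally, we do not know whether their Dirichlet process classifiers attain the same bound.

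## Appendix A. Proofs of 3 Theorems

Throughout, $Z$ and $Z'$ are standard normal variables or vectors, and $\varphi$ is the standard normal density. Inequalities are asserted for large $n$. We use a sequence $A$ with
$$\log p=o(A^2),\qquad A^2=o(n). \tag{4}$$
Then $A^ke^{-cA^2}=o(1/p)$ for all fixed $k,c>0$. We need four known facts.

**(K1)** For a closed convex cone $K$,
$$\|\Pi_Kx\|=\max_{v\in K,\|v\|\le1}v^tx,\qquad \|\Pi_Kx\|^2=x^t\Pi_Kx=\|x\|^2-\min_{v\in K}\|x-v\|^2.$$
For $K=\{v_1\le\dots\le v_p\}$, $E\|\Pi_KZ\|^2=\sum_{j\le p}1/j$ (Amelunxen et al., 2014).

**(K2)** Under a density $e^{-H}$ with $\nabla^2H\succeq cI$, an $L$-Lipschitz function has variance at most $L^2/c$ (Brascamp and Lieb, 1976).

**(K3)** The squared 2-Wasserstein distance from $\nu$ to $N(0,\sigma^2I)$ is at most $2\sigma^2\,\mathrm{KL}(\nu\,\|\,N(0,\sigma^2I))$ (Talagrand, 1996).

**(K4)** The soft threshold $g_t(y)=\mathrm{sgn}(y)(|y|-t)_+$ satisfies $E\{g_t(x+Z)-x\}^2\le1+t^2$ (Donoho and Johnstone, 1994). Also $Eg_t(Z)^2=2\int_0^\infty v^2\varphi(v+t)\,dv\le e^{-t^2/2}$.

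### A.1 Proof of Theorem 1

The first lemma is a vector form of a variance inequality of Guo and Zhang (2022).

**Lemma 1.** *Let $x_1,\dots,x_p$ be centered, jointly Gaussian vectors with $\mathrm{Cov}(x_j,x_l)=R_{jl}I$. For square integrable $F_j$,*
$$\mathrm{Var}\sum_jF_j(x_j)\le\lambda_{\max}(R)\sum_j\mathrm{Var}\,F_j(x_j).$$

*Proof.* Expand each $F_j$ in orthonormal Hermite polynomials. Let $c_\iota\in\mathbb R^p$ collect the coefficients of the multi-index $\iota$. The left side equals $\sum_{\iota\ne0}c_\iota^tR^{\circ|\iota|}c_\iota$, where $\circ$ is the entrywise product. With $\lambda=\lambda_{\max}(R)$, the Schur product theorem gives $\lambda I-R^{\circ k}=(\lambda I-R)\circ R^{\circ(k-1)}\succeq0$ for $k\ge1$. ∎

Let $S_j^2=\hat D_{jj}/D_{jj}$, so that $(2n_1-2)S_j^2\sim\chi^2_{2n_1-2}$. By Gaussian concentration of the norm, $\sqrt n(S_j-1)$ is uniformly sub-Gaussian. Hence $\max_j|S_j-1|\to_p0$.

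Let $\tilde B_j$ be $1/S_j$ clipped to $[2/3,3/2]$. Put $B_j=c_n\tilde B_j$, where $c_n=E\tilde B_j^2/E\tilde B_j^3=1+O(n^{-1/2})$. A variable $B$ with this common law satisfies
$$\tfrac12\le B\le2,\qquad E\{B^2(B-1)\}=0,\qquad Ee^{t(B-1)^2}\to1\ \text{ for }0\le t=o(n). \tag{5}$$

The next lemma shows that studentizing costs no more than adding a little Gaussian noise. Its error is relative, which matters when $Q(G)\ll E\xi^2$.

**Lemma 2.** *Fix $\kappa>0$. Let $\xi\sim G$ be supported on $[-A,A]$, let $\xi,Z,Z',B$ be independent, and put $U=\xi+Z$. Define*
$$f(y)=E(\xi\mid U+\kappa Z'=y),\qquad Q_\kappa=Ef(U+\kappa Z')^2,\qquad g(x)=Ef(x+\kappa Z').$$
*Then $g$ is nondecreasing, $|g|\le A$, and uniformly in $G$,*
$$Eg(BU)^2\le(1+o(1))Q_\kappa+o(1/p),$$
$$E\{2B\xi g(BU)-g(BU)^2\}\ge(1-o(1))Q_\kappa-o(1/p).$$

*Proof.* The derivative $f'$ is the posterior variance divided by $1+\kappa^2$, so $0\le f'\le A^2$. Put $\Lambda_\Delta=\exp\{\Delta Z'/\kappa-\Delta^2/(2\kappa^2)\}$. For bounded $h$,
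$$Eh(x+\Delta+\kappa Z')=E\{h(x+\kappa Z')\Lambda_\Delta\}. \tag{6}$$
By Cauchy–Schwarz, the square of (6) is at most $e^{\Delta^2/\kappa^2}Eh(x+\kappa Z')^2$. Take $\Delta=(B-1)x$. For $|x|\le2A$, (5) gives $Ee^{\Delta^2/\kappa^2}=1+o(1)$. Moreover $P(|U|>2A)\le2e^{-A^2/2}$. The choice $h=f$ now proves the first inequality.

Put $\bar\xi=E\xi$ and $H=g(BU)-\bar\xi$. The choice $h=f-\bar\xi$ gives
$$EH^2\le(1+o(1))(Q_\kappa-\bar\xi^2)+o(1/p). \tag{7}$$

Next apply Jensen's inequality under the law of $B$ reweighted by $B^2$, under which $B-1$ has mean zero. For all $|x|\le2A$ and every value of $Z'$,
$$E_B\{B^2\Lambda_{(B-1)x}\}\ge EB^2\,\exp\Big\{-\frac{2A^2E[B^2(B-1)^2]}{\kappa^2EB^2}\Big\}\ge1-o(1).$$
Since $f'\ge0$, (6) with $h=f'$ yields $E\{B^2g'(Bx)\}\ge(1-o(1))g'(x)$ for $|x|\le2A$.

Let $\psi(x)=E[B\{g(B(x+Z))-\bar\xi\}]$ and $\psi_0(x)=Eg(x+Z)$. It follows that
$$\psi'(x)\ge(1-o(1))\psi_0'(x)-2A^2e^{-A^2/2}\qquad(|x|\le A).$$
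A nondecreasing function of $\xi$ has nonnegative covariance with $\xi$, and $\mathrm{Cov}(\xi,\psi_0(\xi))=Q_\kappa-\bar\xi^2$. Therefore
$$\mathrm{Cov}(\xi,\psi(\xi))\ge(1-o(1))(Q_\kappa-\bar\xi^2)-o(1/p). \tag{8}$$
Finally,
$$E\{2B\xi g(BU)-g(BU)^2\}=2\,\mathrm{Cov}(\xi,\psi(\xi))-EH^2+(2EB-1)\bar\xi^2+2\bar\xi\,E\{(B-1)H\}.$$
The last term is $o(\bar\xi^2+EH^2)$ by Cauchy–Schwarz. Now (7) and (8) give the second inequality. ∎

**Proof of Theorem 1.** Choose $A$ satisfying (4) and $A^2=o(nz^2)$. This is possible because $\log p=o(nz^2)$. Put
$$a=\sqrt{n_1/n}\,\eta,\qquad U=\sqrt{n_1/2}\,D^{-1/2}\hat d^{(1)}\sim N(a,R),\qquad \tilde a_j=B_ja_j,\qquad t_j=B_jU_j,$$
and $L=2\sqrt{\log p}$. The vector $U$ is independent of $\hat D$.

*Step 1: an oracle vector.* Let $J=\{j:|a_j|\le A\}$. Apply Lemma 2 with $\kappa^2=\epsilon$ and $G$ the empirical law of $(a_j)_{j\in J}$, taking $g=0$ if $J$ is empty. Set $V_1=|J|Q_\kappa+\sum_{j\notin J}a_j^2$. Maximizing separately over $J$ and its complement in (2), and then using (3), gives
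$$V_1\ge(1+\epsilon)V\big(a/\sqrt{1+\epsilon}\big)\ge(1+\epsilon)V(\sqrt{1-\epsilon}\,\eta)\ge(1+\epsilon)\,2n\lambda z^2. \tag{9}$$
For $j\in J$ put $F_j=2\tilde a_jg(t_j)-g(t_j)^2$, so that $|F_j|\le5A|g(t_j)|$. Each $F_j$ is a function of the standardized noise in feature $j$. Lemmas 1 and 2 give
$$\mathrm{Var}\sum_{j\in J}F_j\le25\lambda A^2(2V_1+1)=o(V_1^2).$$
Together with the lower bound in Lemma 2, this shows
$$\Gamma:=\sum_{j\in J}F_j+\sum_{j\notin J}\tilde a_j^2\ge(1-o_p(1))V_1 .$$

*Step 2: moving it into the cone.* With probability tending to one, $B_j=c_n/S_j$ and $|t_j-\tilde a_j|\le2L$ for all $j$. On this event $K$ contains every nondecreasing function of $(t_j)$.

Define $v\in K$ by $v_j=t_j$ if $|t_j|>A/4$, and otherwise by clipping $g(t_j)$ to $[-A/4,A/4]$. We claim that
$$(\tilde a_j-v_j)^2\le(\tilde a_j-g(t_j))^2\,1\{j\in J\}+4L^2\,1\{|t_j|>A/8\}.$$
This is clear if $|t_j|>A/4$. Otherwise $|a_j|\le A/2+4L$, so $j\in J$. Clipping can then increase the distance to $\tilde a_j$ only if $\tilde a_j$ and $g(t_j)$ lie beyond the same endpoint. In that case $|\tilde a_j-v_j|\le2L$ and $|t_j|>A/8$, which proves the claim.

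Let $M=\#\{j:|t_j|>A/8\}$. By (K1) and the claim, $\|\Pi_K\tilde a\|^2\ge\Gamma-4L^2M$. Using instead the vector $(t_j1\{|t_j|>A/8\})_j\in K$ gives
$$\|\Pi_K\tilde a\|^2\ge M\{(A/8-2L)^2-4L^2\}.$$
Since $L=o(A)$, the two bounds imply $\|\Pi_K\tilde a\|^2\ge(1-o(1))\Gamma$.

The vector $\tilde\eta=(\eta_j/S_j)_j$ is $\tilde a$ times a scalar tending to one. By (9),
$$\rho:=\|\Pi_K\tilde\eta\|\ge(1-o_p(1))\sqrt{(1+\epsilon)2n\lambda}\;z. \tag{10}$$

*Step 3: learning the direction.* Condition on the first part of the sample. Almost surely $T$ has no ties. We have $y=\tilde\eta+e$, where $e$ is centered Gaussian with covariance at most $\omega^2I$ and $\omega^2=\lambda n/(n_2\min_jS_j^2)$.

The map $x\mapsto\|\Pi_Kx\|^2$ is convex by (K1). Add independent noise to $e$ so that the covariance becomes $\omega^2I$. Jensen's inequality and (K1) then give $E\|\Pi_Ke\|^2\le\omega^2(1+\log p)$.

Testing $y$ against the unit vector $\Pi_K\tilde\eta/\rho$ gives $\|\hat\eta\|\ge\rho-O_p(\omega)$. Since $\hat\eta^ty=\|\hat\eta\|^2$,
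$$\frac{\hat\eta^t\tilde\eta}{\|\hat\eta\|}\ge\|\hat\eta\|-\|\Pi_Ke\|\ge\rho-O_p(\omega\sqrt{\log p})=(1-o_p(1))\rho. \tag{11}$$
The last equality uses (10) and $\log p=o(n_2z^2)$.

*Step 4: the error.* Let $w=\hat D^{-1/2}\hat\eta$. Then $d^tw=\sqrt{2/n}\,\hat\eta^t\tilde\eta$ and $w^t\Sigma w\le\lambda\|\hat\eta\|^2/\min_jS_j^2$. By (10) and (11),
$$\Psi:=\frac{d^tw}{2\sqrt{w^t\Sigma w}}\ge(1-o_p(1))\sqrt{1+\epsilon}\;z .$$
The grand mean has covariance $\Sigma/(2n)$ and is independent of $(\hat d^{(1)},\hat d^{(2)},\hat D)$. So the two class-wise errors are $\Phi(-\Psi\pm\zeta/\sqrt{2n})$ with $\zeta\sim N(0,1)$. Since $nz^2\to\infty$, both are at most $\Phi(-z)$ with probability tending to one. ∎

### A.2 Proof of Theorem 2

**Lemma 3.** *Let $g$ be odd and Lipschitz, with $g'(y)\ge0$ nondecreasing in $|y|$. Put $\psi(x)=Eg(x+Z)$.*

*(i) If $G\in\mathcal G(\pi a^2)$, then $E\,\xi\psi(\xi)\ge\pi a\psi(a)$.*

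*(ii) For $g=g_t$ write $\psi_t$ for $\psi$, and put $N_t=E\,\xi\psi_t(\xi)$. For every $G$,*
$$Q(G)\ge\frac{N_t^2}{N_t+e^{-t^2/2}}\ge N_t-e^{-t^2/2}.$$

*Proof.* The variable $|x+Z|$ is stochastically increasing in $|x|$, so the odd function $\psi$ is convex on $[0,\infty)$. The derivative of $v\mapsto\sqrt v\,\psi(\sqrt v)$ at $v=x^2$ is $\{\psi(x)/x+\psi'(x)\}/2$, which is nondecreasing. Write $G=(1-\pi)\delta_0+\pi G'$. Jensen's inequality under $G'$ gives (i).

The derivative of $Eg_t(x+Z)^2$ is $2\psi_t(x)$. Convexity and (K4) therefore give $Eg_t(x+Z)^2\le e^{-t^2/2}+x\psi_t(x)$. Optimizing (2) over multiples of $g_t$ gives (ii). ∎

The next lemma contains the lower bound. Bounding a Bayes risk would not suffice, because for large $z$ that average could be dominated by rare parameter values.

**Lemma 4.** *Assume Conditions 1–2 and (4), and fix $\epsilon>0$. Put $k=\lfloor\lambda\rfloor$ and $\beta=(1+\epsilon)nC_p/(2p)$. Suppose some $G$ on $[-A,A]$ has $G(\{0\})\ge1-\pi$, $E\xi^2\le\beta$ and*
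$$\frac p{2n}\Big\{\frac{Q(G)}k+\frac{\beta-E\xi^2}\lambda\Big\}\le(1+o(1))z^2. \tag{12}$$
*Then level $z$ is unattainable.*

*Proof.* Fix $\gamma\in(0,1)$ with $\gamma^2(1+\epsilon)>1$. We take $\mu_2=-\mu_1$ and unit variances.

*Step 1: blocks.* For $l\ge1$ put $l'=\max(1,\gamma l)$. A *block of type $l$ and height $x$* consists of $\lceil l\rceil$ nonnegatively equicorrelated features. Their correlation matrix has largest eigenvalue $l'$, and each has $\eta_j=x\sqrt{l'/\lceil l\rceil}$. This matrix is positive definite, and the block adds $l'x^2\ge\gamma lx^2$ to $\|\eta\|^2$.

The standardized sum of a block is a single unit-variance feature with normalized mean difference $x$. The within-block contrasts are independent of this sum, and their law depends on neither $x$ nor the class. Different blocks are independent, and all unused features are independent noise.

Suppose $C_p<4\gamma\lambda z^2$. One block of type $\lambda$ with $x^2=nC_p/(2\gamma\lambda)$ gives a point of $\Theta$ whose Bayes error is $\Phi(-x/\sqrt{2n})>\Phi(-z)$. The infimum in Definition 1 is then zero.

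We may thus assume $C_p\ge4\gamma\lambda z^2$, that is, $p\beta\ge\gamma(1+\epsilon)2n\lambda z^2$. Then (12) forces $sA^2\ge pE\xi^2\ge cn\lambda$ for a fixed $c>0$. Hence $s/\lambda\to\infty$.

*Step 2: the prior.* Take one block of type $\lambda$ with nonrandom height $\xi_0=\{\gamma p(\beta-E\xi^2)/\lambda\}^{1/2}$. Add $N=\lfloor\gamma p/k\rfloor$ blocks of type $k$ with independent heights $\xi_1,\dots,\xi_N\sim G$. These use at most $p$ features.

The count $\|\eta\|_0$ has mean at most $\gamma s+o(s)$ and variance at most $ks=o(s^2)$. Also $\|\eta\|^2\ge\gamma(\lambda\xi_0^2+k\sum_{j\ge1}\xi_j^2)$. This lower bound has mean $(1-o(1))\gamma^2p\beta$ and variance at most $\lambda A^2p\beta=o(p^2\beta^2)$. So $\theta\in\Theta$ with prior probability tending to one. It remains to show that, for any classifier, $W>\Phi(-z)$ with joint probability tending to one.

*Step 3: the posterior.* The training data inform about the heights only through $Y_j=\xi_j+Z_j$, with independent $Z_j\sim N(0,1)$. The standardized block sums of the new observation have law $N(\pm m,I)$, where $m=(\xi_0,\dots,\xi_N)/\sqrt{2n}$.

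Let $\hat m$ be the posterior mean of $m$. Then $2n\|\hat m\|^2=\xi_0^2+\sum_{j\ge1}f_G(Y_j)^2$. This has mean $\xi_0^2+NQ(G)$ and variance at most $A^2NQ(G)$. By (12),
$$\|\hat m\|\le(\sqrt\gamma+o_p(1))z. \tag{13}$$
Let $v=\mathrm{Var}(\xi\mid Y)=f_G'(Y)$, and abbreviate $f=f_G(Y)$. Stein's identity and $E(\xi-f\mid Y)=0$ give
$$Ev^2=E\{Zf\,(\xi-f)^2\}\le A\,E(|f|v)+4A^3E(|Z|;|Z|>A).$$
Since $A|f|v\le(A^2f^2+v^2)/2$, we obtain
$$Ev^2\le A^2Q(G)+o(1/p). \tag{14}$$

Put $\sigma^2=A/\sqrt n\to0$ and $e=m-\hat m$. Given the training data, the $e_j$ are independent and centered, with $e_j^2\le2\sigma^4$. Let $\nu$ be the conditional law of $e+\sigma Z'$, a product measure. The negative log density of its $j$th factor has second derivative
$$\sigma^{-2}-\sigma^{-4}\,\mathrm{Var}(e_j\mid e_j+\sigma Z_j')\ge\sigma^{-2}-2\ge1/(2\sigma^2). \tag{15}$$
Still conditionally on the training data, let $e_j'$ be an independent copy of $e_j$. The $\chi^2$ divergence of the $j$th factor from $N(0,\sigma^2)$ is
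$$E\exp(e_je_j'/\sigma^2)-1\le\sigma^{-4}(Ee_j^2)^2.$$
Here $e_0=0$ and $Ee_j^2=f_G'(Y_j)/(2n)$ for $j\ge1$.

Let $\Delta$ be the 2-Wasserstein distance from $\nu$ to $N(0,\sigma^2I)$. Apply (K3), bound KL by $\chi^2$ in each coordinate, and average over the training data. By (14) and (12),
$$E\Delta^2\le\frac{N\,Ev^2}{2n^2\sigma^2}\le\sigma^2\,\frac{NQ(G)}{2n}+o(1)=o(z^2). \tag{16}$$

*Step 4: an arbitrary classifier.* Fix the training data and integrate out the remaining noise in the new observation. The classifier becomes a function $\phi:\mathbb R^{N+1}\to[0,1]$, the probability of choosing class 1. If $\phi=0$ a.e. or $\phi=1$ a.e., then $W=1/2>\Phi(-z)$. Otherwise define
$$F(x)=\Phi^{-1}\big(E\phi(x+\sqrt{1-\sigma^2}\,Z)\big).$$
By the Neyman–Pearson lemma, $F$ is $(1-\sigma^2)^{-1/2}$-Lipschitz. The class-wise errors are
$$W_1=E_{Z'}\Phi\big(-F(m+\sigma Z')\big),\qquad W_2=E_{Z'}\Phi\big(F(-m-\sigma Z')\big).$$

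Put $z_1=\int F(\hat m+x)\,d\nu(x)$ and $z_2=-\int F(-\hat m-x)\,d\nu(x)$. Replace $\nu$ by the symmetric law $N(0,\sigma^2I)$ in both integrals and use the Lipschitz property. With (13) and (16) this gives
$$z_1+z_2\le\frac{2(\|\hat m\|+\Delta)}{\sqrt{1-\sigma^2}}\le2(\sqrt\gamma+o_p(1))z .$$

Let $t=\sqrt\sigma$. By (15), (K2) and Chebyshev's inequality, the event $F(m+\sigma Z')>z_1+t$ has probability at most $4t^2$ given the training data. By Markov's inequality, its probability over $Z'$ alone is at most $t$, except on a set of $m$ with posterior probability at most $4t$. Off that set, $W_1\ge(1-t)\Phi(-z_1-t)$. The same argument gives $W_2\ge(1-t)\Phi(-z_2-t)$.

If $x\ge0$ and $x_1+x_2\le2x$, then $\Phi(-x_1)+\Phi(-x_2)\ge2\Phi(-x)$. Hence $W\ge(1-t)\Phi(-\gamma^{1/4}z)$ with probability tending to one. Since $\liminf z>0$, the ratio $\Phi(-\gamma^{1/4}z)/\Phi(-z)$ stays above a constant greater than one. As $t\to0$, the lemma follows. ∎

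**Proof of Theorem 2.** (a) By (3), every $\theta\in\Theta$ has $V(\sqrt{1-\epsilon}\,\eta)\ge2n\lambda\Psi_*^2((1-\epsilon)C_p)$. Conditions 1–2 give $n_2=o(n)$ and $\log p=o(n_2z^2)$. So Theorem 1 applies to every sequence in $\Theta$.

(b) Let $\beta$ be as in Lemma 4. Choose $G_1\in\mathcal G(\beta)$ with $pQ(G_1)\le2n\lambda z^2+1$. For $\xi\sim G_1$, let $G$ be the law of $\xi1\{|\xi|\le A\}$.

Estimate $\xi$ by $f_G(Y)$ when $|Y|\le A/2$, and by $Y$ otherwise. On the event $\{|\xi|>A,\ |Y|\le A/2\}$ we have $|Z|>A/2$ and $|\xi-f_G(Y)|\le4|Z|$. Hence
$$r(G_1)\le r(G)+E(Z^2;|Y|>A/2)+o(1/p)\le r(G)+P(|\xi|>A/4)+o(1/p).$$
Apply Lemma 3(ii) with $t=A/8$. Since $\psi_t(x)\ge x-t$, we have $N_t\ge2t^2P(|\xi|>2t)$. Therefore
$$P(|\xi|>A/4)\le32A^{-2}Q(G_1)+o(1/p).$$
Combining the last two displays,
$$Q(G)+\beta-E_G\xi^2=\beta-r(G)\le(1+o(1))Q(G_1)+o(1/p).$$
Since $k=\lambda$, this gives (12). ∎

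### A.3 Proof of Theorem 3

Passing to subsequences, we may assume that one regime holds throughout and that $b$ converges in $[0,\infty]$. In (II) and (III), $b\ge2\ell/3\to\infty$. Note that $2n\lambda z^2/p=\pi\alpha$.

**(a)** By Theorem 2(a) it suffices to prove the following for every fixed $\epsilon>0$: with $a^2=(1+\epsilon)b$, eventually $Q(G)\ge\pi\alpha$ for all $G\in\mathcal G(\pi a^2)$.

*Regime (III).* Fact (K4) with $t^2=2\ell$ gives $r(G)\le\pi(2\ell+2)$. Hence $Q(G)\ge\pi(a^2-2\ell-2)\ge\pi\alpha$.

*Regimes (I) and (II) with $b\to\infty$.* Put $w=\sqrt b$ in (I) and $w=\sqrt{2u}$ in (II). Take $t=\sqrt b+w+1$. Eventually $a\ge\sqrt b+3$, so convexity gives
$$\psi_t(a)\ge\psi_t'(a-1)\ge\Phi(a-1-t)\ge\Phi(1-w)\ge\varphi(1)e^{-w^2/2}.$$
By Lemma 3,
$$N_t\ge\varphi(1)\,\pi a\,e^{-w^2/2},\qquad Q(G)\ge\tfrac12\min\big(N_t,\ N_t^2e^{t^2/2}\big).$$
In (II), $e^{-w^2/2}=\alpha$ and $e^{t^2/2}\ge e^{\ell+u}=1/(\pi\alpha)$. So both terms in the minimum are $\gg\pi\alpha$.

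In (I), $e^b\le b\sinh b=\alpha/\pi\le\alpha^{-2}$. Thus $e^{-w^2/2}\ge\alpha$ and $N_t\gg\pi\alpha$. Moreover
$$N_t^2e^{t^2/2}\ge\varphi(1)^2\pi^2b\,e^{b+2\sqrt b}\gg\pi^2b\sinh b=\pi\alpha.$$

*Regime (I) with $a\to a_0<\infty$.* Let $g(y)=\sinh(a_0y)/a_0$ on $[-M,M]$, extended linearly with continuous slope. Ratios at $a_0=0$ are defined by continuity. Since $g$ is Lipschitz and $E\xi^2\to0$, we have $Eg(Y)^2\to Eg(Z)^2$ uniformly in $G$. Lemma 3(i) and (2) give
$$\liminf\ \inf_G\frac{Q(G)}{\pi^2a^4}\ge\frac{\{Eg(a_0+Z)/a_0\}^2}{Eg(Z)^2}.$$
As $M\to\infty$ the right side tends to $\sinh(a_0^2)/a_0^2$. Therefore
$$Q(G)\ge(1-o(1))\pi^2a^2\sinh(a^2)\ge(1-o(1))(1+\epsilon)^2\pi\alpha.$$

**(b)** The space $\Theta$ grows as $C_p$ decreases, so we may take $C_p=(1-\epsilon)C_*$. In Lemma 4 we then have $\beta=c\pi b$ with $c=1-\epsilon^2$. We use the classical three-point prior of sparse estimation,
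$$G=(1-\pi)\delta_0+\tfrac\pi2(\delta_a+\delta_{-a}),$$
with $a^2=cb$ in (I) and (II), and $a^2=2c\ell$ in (III). Since $a^2=O(\log p)$, we have $a\le A$. Condition (12) becomes
$$(\lambda/k)\,Q(G)+\beta-\pi a^2\le(1+o(1))\pi\alpha. \tag{17}$$
Here $\lambda/k\le2$. The term $\beta-\pi a^2$ is $0$ in (I) and (II), and $c\pi\alpha$ in (III).

With $\Lambda=e^{-a^2/2}\cosh(aZ)$,
$$Q(G)=E\,\frac{\pi^2a^2e^{-a^2}\sinh^2(aZ)}{1-\pi+\pi\Lambda}\le\frac{\pi^2a^2\sinh(a^2)}{1-\pi}.$$
In (I) the right side is at most $\pi\alpha$, and it is $o(\pi\alpha)$ if $\alpha/\pi\to\infty$. This proves (17) under either hypothesis of (b).

For the other two regimes, bound the numerator by $\pi^2a^2\Lambda^2$. The denominator is at least $(1-\pi)(\pi\Lambda)^{1-\vartheta}$ for any $\vartheta\in[0,1]$. By convexity, $E\Lambda^{1+\vartheta}\le e^{\vartheta(1+\vartheta)a^2/2}$. Optimizing over $\vartheta$ gives
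$$(1-\pi)Q(G)\le\pi a^2e^{-\ell\,h(a^2/2\ell)},\qquad h(x)=\begin{cases}1-2x,&0\le x\le1/3,\\ (1-x)^2/(4x),&1/3\le x\le1.\end{cases}$$
The function $h$ is continuous and strictly decreasing, with $h(1)=0$.

In (II), $b/(2\ell)\in[1/3,1]$ and $\ell\,h(b/2\ell)=u$. Hence $\ell\,h(cb/2\ell)\ge u+c'\ell$ for a fixed $c'>0$, and $Q(G)=o(\pi\alpha)$. In (III), $h(c)>0$ gives $Q(G)=o(\pi)=o(\pi\alpha)$. So (17) holds in both regimes, and Lemma 4 completes the proof. ∎
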